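# Jointly Tuned Censored Regression: A Life-Table Theorem for Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

ABSTRACT. It has been proposed to tune a guided censored regression estimator and the estimator of the censoring distribution by minimizing a single cross-validation criterion. We show that, for the truncated mean, this criterion prefers to ignore the censoring, and we ask for which targets another loss would work. We consider a nonparametric model and integrable losses evaluated on one observation. The loss is minimized over the censoring hazard and $k$ further parameters, whose optimal values are smooth functionals. The loss itself need not be smooth. Suppose that the minimizer is unique, recovers the censoring hazard and determines a smooth functional of the survival distribution. Then, locally on a dense open set, that functional is a function of at most $k$ conditional survival probabilities at fixed times. Conversely, every function of $k$ such probabilities has a loss with these properties. Truncated means and quantiles have none for any finite $k$, and the mean of a step function with $N$ jumps requires exactly $k=N$.

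*Key words:* cross-validation, elicitation complexity, life table, loss function, right censoring, synthetic data

## 1 Introduction

Regression with synthetic data involves two smoothing problems. The censoring distribution is estimated in order to transform the responses, and the transformed responses are then smoothed. For their parametrically guided estimator, Talamakrouni *et al.* (2015, Remark 1), following El Ghouch & Van Keilegom (2008), suggest choosing both bandwidths by minimizing one least squares criterion. The responses in that criterion depend on one of the quantities being selected.

This raises a question about the criterion itself. Is there any loss whose simultaneous minimization recovers the regression function and the censoring distribution? If there is none, does it help to fit a few auxiliary parameters, or to replace the mean by another target?

Cross-validation with censored responses is justified when the censoring distribution is estimated separately; see Keleş *et al.* (2004). The closest work on simultaneous minimization is Han *et al.* (2021). They observe that one particular sum of inverse-weighted Brier scores is improper, and replace minimization by a game. Jonkers *et al.* (2026) construct scores for entire survival distributions. Taggart *et al.* (2026) treat a fixed, known censoring time, under which quantiles can be scored and the unrestricted mean cannot.

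In the language of forecast evaluation, our question concerns elicitation complexity; see Lambert *et al.* (2008) and Frongillo & Kash (2021). Frongillo & Kash (2015) show that convex level sets do not guarantee the existence of a loss. Fissler & Hoga (2024) show that a parameter which can be scored given another one need not be scorable jointly with it. We borrow from this literature the idea of exploiting the symmetry of the Hessian of the expected loss; see Osband (1985) and Fissler & Ziegel (2016). That idea is normally applied to differentiable expected losses.

We answer the question for all smooth targets and without smoothness of the loss. With finitely many smooth parameters, the only targets that can be scored together with the censoring hazard are, locally on a dense open set, functions of a finite life table. The number of parameters needed equals the number of entries of the table. The proof uses a version of the Hessian condition that is valid for arbitrary losses. To our knowledge both results are new.

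Section 2 introduces the model and examines the proposed criterion. Section 3 states the main results, Section 4 applies them to means and quantiles, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Model and selection criteria

### 2.1 Definitions and notations

Let $Y$ be a survival time and $C$ a censoring time, independent given a covariate $X$. We observe $X$, $T=\min(Y,C)$ and $\delta=\mathbf 1(Y\le C)$. Fix a horizon $\tau$. For a bounded function $\phi$ vanishing outside $[0,\tau]$, put $m(x)=E(\phi(Y)|X=x)$.

Write $Iu(t)=\int_0^t u(s)\,ds$. Given $X=x$, let $\lambda$ and $\mu$ be the hazards of $Y$ and $C$ on $[0,\tau]$, and let $S=e^{-I\lambda}$ and $\bar G=e^{-I\mu}$. Let $Z=(T,\delta)$ if $T\le\tau$, and let $Z$ take one additional value otherwise. Its law $P_{\lambda,\mu}$ has density $\lambda S\bar G$ on $\{\delta=1\}$ and $\mu S\bar G$ on $\{\delta=0\}$. For fixed $\mu$, this law is affine in $S$.

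A *life-table entry* is a functional $S(t)/S(s)=P(Y>t|Y>s)$ with fixed times $0\le s<t\le\tau$.

### 2.2 Joint cross-validation with synthetic data

For a candidate censoring hazard $\nu$, the transformation of Koul *et al.* (1981) is
$$Y^*_\nu=\delta\phi(T)\exp\{I\nu(T)\}.$$
Write $Y^*=Y^*_\mu$. Let $\hat Y_i^*$ be its estimate based on Beran's (1981) estimator with bandwidth $h_0$. With local linear weights $W_j$ and a fitted guide $m(\cdot,\hat\theta)$, the guided estimator is
$$\hat m(x)=m(x,\hat\theta)+\sum_jW_j(x,h)\{\hat Y_j^*-m(X_j,\hat\theta)\}.$$
Let $\hat m_{-i}$ omit observation $i$ from the local fit. The proposed criterion, in leave-one-out form, is
$$CV(h_0,h)=n^{-1}\sum_{i=1}^n\{\hat Y_i^*-\hat m_{-i}(X_i)\}^2 .$$
Its population version at a point $x$ is $E(Y^*_\nu-c)^2$, whose minimum over $c$ is $\mathrm{Var}(Y^*_\nu)$.

**Proposition 1.** *Let $\phi(y)=y\mathbf 1(y\le\tau)$, and let the true hazards be positive and continuous.*

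*(a) If $0\le\nu\le\nu'$ are continuous and $\nu\ne\nu'$, then $\mathrm{Var}(Y^*_\nu)<\mathrm{Var}(Y^*_{\nu'})$.*

*(b) Suppose that $X$ has a density on $[0,1]$ bounded away from zero and infinity, and that the hazards are jointly continuous in $(t,x)$. Suppose that the guides are uniformly Lipschitz in $x$ and that both kernels are Epanechnikov. Let $CV$ be minimized over a finite set containing a deterministic pair $(h_0',h')$ with $n^2h_0'\to0$, $h'\to0$ and $nh'/\log n\to\infty$. Then there is $\varepsilon>0$ such that, with probability tending to one, every minimizer satisfies*
$$n^{-1}\sum_i\big[(\hat Y_i^*-Y_i^*)^2+\{\hat m_{-i}(X_i)-m(X_i)\}^2\big]\ge\varepsilon .$$

Whatever the true distribution, the population criterion is thus smallest at $\nu=0$. Part (b) does not apply when $h_0$ is confined in advance to a range on which Beran's estimator is consistent. In that case consistency comes from the restriction and not from the criterion.

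## 3 Main results

We now allow a general criterion
$$n^{-1}\sum_i\ell\{\hat\gamma(X_i),\hat\nu(\cdot|X_i);Z_i\},$$
where $\gamma\in\mathbb R^k$ comprises the target and any auxiliary parameters. Its population version is minimized separately at each $x$, so we drop the covariate.

Let $\mathcal A$ and $\mathcal B$ be nonempty open sets of strictly positive functions in $C^\infty[0,\tau]$, with its usual topology. The model is $(\lambda,\mu)\in\mathcal A\times\mathcal B$. These sets may be arbitrarily small.

A *smooth family* is a family of pairs in the model, indexed by a Euclidean parameter, that is $C^\infty$ jointly in the parameter and in time. A real functional is *regular* if it meets two conditions:

1. It is $C^\infty$ along every smooth family.
2. When $\mu$ is fixed and $\lambda$ moves with velocity $u$, its derivative is $\int_0^\tau wu$, where the *gradient* $w\in L^1[0,\tau]$ depends continuously on $(\lambda,\mu)$.

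Means of bounded functions, quantiles lying in $(0,\tau)$, and smooth functions of finitely many of these are regular.

The target is a functional $\psi(\lambda)$. A *criterion of order $k$ for $\psi$* is a loss $\ell(\gamma,\nu;Z)$, with $\gamma$ in a subset of $\mathbb R^k$ and $\nu\in\mathcal B$, that satisfies the following.

**Assumption 1.**

(A.1) *The loss is integrable under every $P_{\lambda,\mu}$. Its expectation has a unique minimizer in $(\gamma,\nu)$, of the form $(\Gamma(\lambda,\mu),\mu)$.*

(A.2) *If $\Gamma(\lambda,\mu)=\Gamma(\lambda',\mu)$, then $\psi(\lambda)=\psi(\lambda')$.*

(A.3) *The coordinates of $\Gamma$ are regular.*

The loss need not be continuous or measurable in $(\gamma,\nu)$, and the auxiliary parameters may depend on the censoring distribution. Some condition such as (A.3) is needed, since otherwise one real number could encode all of $\lambda$.

### 3.1 A necessary condition for arbitrary losses

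The first result does not involve censoring. In it, $p$ is an affine coordinate on a family of distributions, and $L_\rho(p)$ is the expected loss of the value $\rho$.

**Theorem 1.** *Let $\Omega\subset\mathbb R^N$ be open and convex, and let $r:\Omega\to\mathbb R^d$ be $C^\infty$ with derivative of rank $d$. Suppose that there are affine functions $L_\rho$, $\rho\in r(\Omega)$, such that*
$$L_{r(p)}(p)<L_\rho(p)\quad\text{whenever }\rho\ne r(p).$$
*Then each level set of $r$ is the intersection of $\Omega$ with an affine subspace. Moreover, for a dense set of points $p^*$ there is a $d\times N$ matrix $U$ such that*
$$U=g_p\,dr_p,\qquad g_p\text{ symmetric and positive definite},\tag{1}$$
*for all $p$ near $p^*$ with $r(p)=r(p^*)$.*

For a smooth loss with nonsingular Hessian $g_p$, identity (1) follows by differentiating the first-order condition. For an arbitrary loss, the Hessian is a matrix of measures, which may be singular and of deficient rank almost everywhere. The theorem shows that a positive definite substitute still exists.

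### 3.2 The targets that admit a criterion

**Theorem 2.** *Let $\psi$ be regular.*

*(a) If $\psi$ has a criterion of order $k$, then every point of a dense open subset of $\mathcal A$ has a neighbourhood on which $\psi$ is a function of at most $k$ life-table entries.*

*(b) If $\psi$ is a function on $\mathcal A$ of the entries $S(t_j)/S(s_j)$, $j=1,\dots,k$, then*
$$\ell(\gamma,\nu;Z)=\ell_C(\nu;Z)+\sum_{j=1}^k\mathbf 1(T>s_j)\Big\{\mathbf 1(T>t_j)-\gamma_j\,e^{-\int_{s_j}^{t_j}\nu}\Big\}^2\tag{2}$$
*is a criterion of order $k$ for $\psi$. Here*
$$\ell_C(\nu;Z)=I\nu(T\wedge\tau)-(1-\delta)\mathbf 1(T\le\tau)\log\nu(T).$$

Locally, then, the least possible order is the least number of life-table entries through which the target can be expressed, and the elementary loss (2) attains it.

*Remark 1.* Losses that do not involve $\nu$ are covered, because adding $\ell_C$ to such a loss produces (A.1).

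*Remark 2.* It matters that the loss uses one observation. With two independent observations, the loss
$$(Y^*_{\nu,1}-c)(Y^*_{\nu,2}-c)+\ell_C(\nu;Z_1)$$
has expectation $(EY^*_\nu-c)^2+E\ell_C$, which is uniquely minimized at $(c,\nu)=(m,\mu)$. This is the product device of Casalaina-Martin *et al.* (2017).

## 4 Examples

### 4.1 Conditional means

**Corollary 1.** *Let $\psi=E\phi(Y)$. If $\phi$ equals almost everywhere a step function with $N\geq1$ jumps in $(0,\tau]$, counting a jump to zero at $\tau$, then the least order of a criterion for $\psi$ is $N$. If $\phi$ is not almost everywhere a step function, there is no criterion of finite order.*

When $\mu$ is known, least squares on $Y^*$ handles every $\phi$ with one parameter. When it is unknown, $P(Y\le t)$ still needs one parameter, but $P(s<Y\le t)$ with $s>0$ needs two.

For the truncated mean used by Talamakrouni *et al.* (2015), no finite number suffices. The failure in Proposition 1 therefore cannot be repaired, within Assumption 1, by a penalty or by another transformation of the data. Approximation remains possible. The truncated mean equals $\int_0^\tau S-\tau S(\tau)$, and a Riemann sum gives a functional with a criterion of order $k$ that differs from it by at most $\tau/k$.

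### 4.2 Conditional quantiles

**Corollary 2.** *Suppose that the quantile of $Y$ of a given level lies in $(0,\tau)$ throughout $\mathcal A$. Then it has no criterion of finite order.*

De Backer *et al.* (2019) give a loss for quantiles into which an estimate of the censoring distribution is substituted. By Corollary 2, neither that loss nor any other can be extended to a criterion of finite order that selects both components.

## 5 Conclusion

Under smoothness of the parameters, but not of the loss, we have characterized locally the targets that can be selected together with the censoring hazard by a loss of one observation. They are functions of finite life tables. Truncated means and quantiles are not among them.

For these targets, exact validity requires a different kind of procedure, such as selecting the censoring model first or using pairs of observations. Theorem 2 concerns exact minimizers of population criteria. It does not exclude consistent procedures whose loss or dimension changes with the sample size.

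## Appendix: Proofs

**Proof of Proposition 1.** (a) Put $a=\nu'-\nu$ and $V=Y^*_{\nu+\epsilon a}$ for $\epsilon\in[0,1]$. Then
$$\frac{d}{d\epsilon}\mathrm{Var}(V)=2\int_0^\tau a(t)\,E\{V(V-EV)\mathbf 1(T>t)\}\,dt .$$
The variable $V$ equals either $0$ or $\varphi(T)$, where $\varphi$ is strictly increasing on $[0,\tau]$. Fix $t<\tau$. If $\varphi(t)\ge EV$, the expectation in the integrand is positive. If $\varphi(t)<EV$, then $V(V-EV)\le0$ on $\{T\le t\}$, so the expectation is at least $\mathrm{Var}(V)>0$.

(b) With probability tending to one, no two covariates are within $h_0'$ of each other. Beran's estimator at $X_i$ then uses observation $i$ alone, so $\hat Y_i^*=\delta_i\phi(T_i)$.

By the usual bounds for local linear weights, with probability tending to one the leave-one-out weights sum to one, have bounded absolute sum and are $O(1/nh')$, uniformly in $i$. They vanish beyond distance $h'$, so the guide contributes $O(h')$. Hoeffding's inequality now gives
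$$\max_i|\hat m_{-i}(X_i)-E(Y_0^*|X=X_i)|=o_p(1).$$
Hence $CV(h_0',h')\to E\,\mathrm{Var}(Y_0^*|X)$ in probability. By (a), this is smaller than $E\,\mathrm{Var}(Y^*|X)$, the limit of $\|Y^*-m\|_n^2$ in the empirical norm. The claim follows from
$$\|Y^*-m\|_n\le CV^{1/2}+\|\hat Y^*-Y^*\|_n+\|\hat m_{-}-m\|_n .\qquad\square$$

**Proof of Theorem 1.** A level set of $r$ is an intersection of $\Omega$ with half-spaces, and so is convex. It is also a submanifold, closed in $\Omega$. It is therefore the intersection of $\Omega$ with its tangent space.

Since $\Omega$ can be replaced by any ball inside it, it suffices to find one point $p^*$. Choose affine coordinates $(y,z)\in\mathbb R^d\times\mathbb R^{N-d}$, with origin in $\Omega$, such that $\partial_yr$ is invertible at the origin. Property (1) is preserved by smooth changes of coordinates in the range of $r$, so we may assume that $r(y,0)=y$ locally. The level sets near the origin are then
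$$y=\rho+\sum_jz_jA_j(\rho),$$
with smooth $A_j$. Let $B_j$ be the Jacobian matrix of $A_j$.

The function $\Phi=-\min_\rho L_\rho$ is convex. For each small $z$, the vector $q(\rho)=-\nabla_yL_\rho$ is a subgradient of $\Phi(\cdot,z)$ at $\rho+\sum_jz_jA_j(\rho)$. Adding the strict inequalities at $(\rho,0)$ and $(\rho',0)$ gives
$$\{q(\rho)-q(\rho')\}^\top(\rho-\rho')>0\qquad(\rho\neq\rho').$$
In particular $q$ is injective.

For fixed small $z$, the map $\rho\mapsto\rho+\sum_jz_jA_j(\rho)$ is a local diffeomorphism. The locally Lipschitz function $\rho\mapsto\Phi(\rho+\sum_jz_jA_j(\rho),z)$ therefore has gradient $q+\sum_jz_jB_j^\top q$ almost everywhere. Taking $z=0$ shows that $q$ is the gradient of a convex function, so its distributional derivative $H$ is a positive semidefinite matrix of measures. Taking other values of $z$ shows that each $B_j^\top q$ is a gradient. Its distributional derivative,
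$$\partial_a(B_j^\top q)_b=\sum_i q_i\,\partial_a\partial_bA_{j,i}+(HB_j)_{ab},$$
is thus symmetric in $(a,b)$. It follows that $HB_j$ is symmetric.

Call a symmetric matrix $g$ a *symmetrizer* of $B=(B_j)_j$ if every $gB_j$ is symmetric. Writing $H=\tilde H\cdot\mathrm{tr}H$, we have shown that $\tilde H(\rho)$ is a positive semidefinite symmetrizer of $B(\rho)$ for $\mathrm{tr}H$-almost every $\rho$.

Suppose that no $B(\rho)$ has a positive definite symmetrizer. For each $\rho$, the positive semidefinite symmetrizers then have a common unit null vector, since otherwise a finite sum of them would be definite. By the Tarski-Seidenberg theorem, the set $\Sigma$ of pairs $(B,v)$ in which $v$ is such a null vector for $B$ is semialgebraic.

We use the following consequence of definable choice and cell decomposition (van den Dries & Miller, 1996, 4.2 and 4.5). The projection of a semialgebraic set $\Sigma$ on its first factor is a finite union of embedded $C^2$ submanifolds, on each of which there is a $C^2$ map whose graph lies in $\Sigma$.

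The preimages of these submanifolds under $\rho\mapsto B(\rho)$ are finitely many locally closed sets covering an open set, so one of them has an interior point. Near that point we obtain a $C^2$ unit vector field $v$ with $Hv=0$. Thus the distributional derivative of $q$ along $v$ vanishes. After straightening $v$, Fubini's theorem shows that $q$ is almost everywhere constant on almost every integral curve. This contradicts injectivity.

Hence some $B(\rho^*)$ has a positive definite symmetrizer $g$. On the level set of $\rho^*$,
$$dr=\Big(\mathrm{Id}+\sum_jz_jB_j\Big)^{-1}\Big(dy-\sum_jA_j\,dz_j\Big),$$
with $A_j$ and $B_j$ evaluated at $\rho^*$. So (1) holds near $p^*=(\rho^*,0)$, with $U=g(dy-\sum_jA_jdz_j)$ and $g_p=g(\mathrm{Id}+\sum_jz_jB_j)$. $\square$

**Preparations for Theorem 2(a).** It suffices to find, in each nonempty open subset of $\mathcal A$, a nonempty open set on which the conclusion holds.

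The rank of the gradients of the coordinates of $\Gamma$ is lower semicontinuous. After shrinking $\mathcal A$ and $\mathcal B$, we may assume that it is constant and that a fixed set of coordinates has independent gradients. In the finite-dimensional families used below, the constant rank theorem makes the other coordinates locally functions of these and of the censoring parameter. We discard them and write $k$ for the rank. If $k=0$, then $\psi$ is locally constant, so assume $k\ge1$.

Fix $\mu_0\in\mathcal B$. At $(\lambda,\mu_0)$, let $\mathcal W\subset L^1$ be the span of the $k$ gradients, and let $\mathcal K\subset C^\infty[0,\tau]$ be their common kernel. A linear functional vanishing on $\mathcal K$ belongs to $\mathcal W$. We use two facts.

(F1) *If $u\in\mathcal K$, then $\Gamma$ is constant along the survival functions $S(1-\epsilon Iu)$ for small $\epsilon$. The space of perturbations of the survival function annihilated by $d\Gamma$ does not change along this line.*

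Indeed, the expected loss is affine in $S$. In any convex finite-dimensional family of survival functions on which $\Gamma$ has rank $k$, the level sets are therefore flat, as at the start of the proof of Theorem 1. Apply this to families containing the direction $u$ and any second direction in $\mathcal K$.

(F2) *Take finitely many linearly independent functionals, each the sum of an $L^1$ function and finitely many point masses, and finitely many points not carrying these masses. The functionals remain independent on the smooth functions that vanish on sufficiently short intervals around those points.*

This follows by multiplying test functions by cutoffs and using dominated convergence.

We next construct a submodel. Fix $\lambda_0\in\mathcal A$, and let $S_0$ and $\bar G_0$ correspond to $\lambda_0$ and $\mu_0$. Let $J_1<\dots<J_M$ be disjoint closed intervals in $(0,\tau)$. Let $a_i$ be smooth, supported in $J_i$, with integral one. For a function $b$ vanishing on all the $J_i$, let $b_{>i}$ be its part to the right of $J_i$.

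Let $\mathcal V$ be a finite-dimensional space of smooth functions vanishing on all the $J_i$. Assume that it is stable under the maps $b\mapsto b_{>i}$, and that $d\Gamma$ at $(\lambda_0,\mu_0)$ maps it onto $\mathbb R^k$. For small $b\in\mathcal V$ and $\kappa\in\mathbb R^M$, put
$$S_b=S_0(1-Ib),\qquad \bar G_\kappa=\bar G_0\,\eta_\kappa,\qquad \eta_\kappa=\prod_{i=1}^M(1-\kappa_iIa_i).$$
The hazard of $S_b$ is $\lambda_0+b/(1-Ib)$. Let $\Psi(b)$ be the value of $\psi$ at this hazard, and let $R_i(b)$ be the constant value of $1-Ib$ on $J_i$.

**Lemma 1.** *There are points $(b^*,\kappa^*)$ arbitrarily close to zero with the following property. The level set $\{b:\Gamma(b,\kappa^*)=\Gamma(b^*,\kappa^*)\}$ coincides near $b^*$ with $b^*+\mathcal K^*$, where $\mathcal K^*$ has codimension $k$ in $\mathcal V$. On it, near $b^*$,*
$$\Psi'(b)[b_{>i}]=R_i(b)\,\Psi'(b)[\beta_i]+c_i,\qquad i=1,\dots,M,\tag{3}$$
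*for fixed vectors $\beta_i\in\mathcal V$ and constants $c_i$.*

*Proof.* Put $p=(1-Ib)\eta_\kappa$. Then $-p'=\tilde b+\tilde a$, where
$$\tilde b=b\,\eta_\kappa\in\mathcal V,\qquad \tilde a=-(1-Ib)\,\eta_\kappa'\in\mathrm{span}(a_1,\dots,a_M).$$
The two densities of $Z$ are $S_0\bar G_0(\lambda_0p+\tilde b)$ and $S_0\bar G_0(\mu_0p+\tilde a)$. Thus the law of $Z$ is affine in $p$, which ranges in a finite-dimensional affine space. The map $(b,\kappa)\mapsto p$ is a local diffeomorphism at zero.

Theorem 1 applies to $r=(\Gamma,\kappa)$. It gives a point $(b^*,\kappa^*)$ and matrices $U$ and $g_p$ satisfying (1). The level set is flat in $b$, since $p$ is affine in $b$ for fixed $\kappa$.

On this level set, the derivative of $p$ with respect to $b$ is the fixed linear map $Dv=-\eta_{\kappa^*}Iv$. Let $\sigma_i(b)=\partial p/\partial\kappa_i$ at $\kappa^*$. Since $1-Ib=R_i(b)-Ib_{>i}$ wherever $Ia_i\ne0$,
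$$\sigma_i(b)=R_i(b)\,\sigma_i(0)-(1-\kappa_i^*)^{-1}Db_{>i}.\tag{4}$$

The map $dr_pD$ sends $\mathcal V$ onto $\mathcal E=\mathbb R^k\times\{0\}$. By (1), the $g_p$-orthogonal complement of $\mathcal E$ is $\{\xi:\xi^\top UD=0\}$, which does not depend on $p$. Neither does the $g_p$-orthogonal projection $\Pi$ onto $\mathcal E$.

By (A.2), locally $\Psi=\pi\circ r$ for a smooth function $\pi$. Its derivative $\pi'$ is fixed on the level set. Define $\alpha_p\in\mathcal E$ by $\alpha_p^\top g_p\xi=\pi'\Pi\xi$ for all $\xi$. Then
$$\alpha_p^\top UDv=\Psi'(b)[v],\qquad v\in\mathcal V.\tag{5}$$

Because $\psi$ does not depend on $\kappa$, we have $\pi'\,dr_p\,\sigma_i(b)=0$. Also, $dr_p\,\sigma_i(b)$ differs from $(0,\mathbf e_i)$ by an element of $\mathcal E$. Consequently
$$\alpha_p^\top U\sigma_i(b)=\pi'(\Pi-\mathrm{Id})\,dr_p\,\sigma_i(b)=\pi'(\Pi-\mathrm{Id})(0,\mathbf e_i),\tag{6}$$
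which is constant on the level set.

Finally, the bilinear form $\xi^\top UDv$ on $\mathcal E\times\mathcal V$ has rank $k$. So there is $\beta_i\in\mathcal V$ with $(1-\kappa_i^*)\,\xi^\top U\sigma_i(0)=\xi^\top UD\beta_i$ for all $\xi\in\mathcal E$. Substituting (4) into (6) and using (5) gives (3). $\square$

Let $w$ denote the gradient of $\psi$.

**Lemma 2.** *At every $\lambda_0$, the gradient $w$ is a step function with at most $2k$ jumps in $(0,\tau)$.*

*Proof.* Otherwise the distributional derivative of $w$ has at least $2k+1$ points of support in $(0,\tau)$. There are then smooth functions $v_0,\dots,v_{2k}$, supported in disjoint closed intervals ordered from left to right, with $\int v_j=0$ and $\int wv_j\ne0$.

Place $J_i$ between the supports of $v_{i-1}$ and $v_i$, for $i=1,\dots,2k$. By (F2), if the $J_i$ are short, there is a space $\mathcal V$ as above containing all the $v_j$. Take $(b^*,\kappa^*)$ from Lemma 1 so close to zero that $\Psi'(b^*)[v_j]\ne0$ for every $j$.

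Along the level set, $\Psi'(b)$ vanishes on $\mathcal K^*$. For $\xi\in\mathcal K^*$, the functional $\Psi''(b^*)[\xi,\cdot]$ therefore lies in the $k$-dimensional annihilator of $\mathcal K^*$. A dimension count gives a nonzero $\xi=\sum_j\xi_jv_j\in\mathcal K^*$ with $\Psi''(b^*)[\xi,\cdot]=0$.

The functions $R_i$ are constant in the direction $\xi$. Differentiating (3) in this direction gives
$$\sum_{j\ge i}\xi_j\Psi'(b^*)[v_j]=0,\qquad i=1,\dots,2k.$$
The same holds for $i=0$, because $\xi\in\mathcal K^*$. Hence $\xi=0$, a contradiction. $\square$

Shrink $\mathcal A$ to a convex neighbourhood of a point at which the number of jumps is maximal. By $L^1$-continuity, that number is then constant. We may write $w=\omega_l$ on $(t_{l-1},t_l)$, where $0=t_0<\dots<t_N=\tau$ and the $\omega_l$ and $t_l$ are continuous in $\lambda$.

These quantities are smooth along smooth families. To see this for $\omega_l$, integrate $w$ against a test function supported in $(t_{l-1},t_l)$. For $t_l$, use a test function concentrated near $t_l$ and the implicit function theorem.

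Put $\Delta_l=\omega_l-\omega_{l+1}$, with $\omega_{N+1}=0$, so that $\Delta_l\ne0$ for $l<N$. Then
$$d\psi(u)=\sum_{l=1}^N\Delta_l\,Iu(t_l),\tag{7}$$
$$d^2\psi(u,v)=\sum_{l=1}^N\big\{d\Delta_l(v)\,Iu(t_l)+\Delta_l\,dt_l(v)\,u(t_l)\big\},\tag{8}$$
and (8) is symmetric in $u$ and $v$.

**Lemma 3.** *At every $\lambda_0$ and for every $j$, $d\omega_j\in\mathcal W$.*

*Proof.* If $a$ is supported in $(t_{j-1},t_j)$ and has integral one, then $d\omega_j(u)=d^2\psi(u,a)$. By (8), $d\omega_j$ is a combination of the functionals $Iu(t_l)$ and $u(t_l)$. Together with (7), this shows that small changes of $S$ supported in a closed subinterval of $(t_{j-1},t_j)$ alter neither $\psi$ nor $\omega_j$.

Suppose that $d\omega_j\notin\mathcal W$. By (F2), $(d\Gamma,d\omega_j)$ has rank $k+1$ on the functions vanishing on some closed interval $J\subset(t_{j-1},t_j)$. Place $J_1,\dots,J_{k+1}$ in the interior of $J$. Choose smooth $v_i$ such that $Iv_i$ is supported in $J$, equals one on $J_i$, and vanishes on the other $k$ intervals. Choose $\mathcal V$ to contain the $v_i$ and to be such that $(d\Gamma,d\omega_j)$ has rank $k+1$ on it. This rank persists at the point $(b^*,\kappa^*)$ of Lemma 1, if that point is close enough to zero.

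Let $\omega(b)$ be the value of $\omega_j$ at $S_b$. It is the derivative of $\psi$ under the hazard perturbation $a_i$, for which the survival function has velocity
$$-S_b\,Ia_i=-S_0\{R_i(b)\,Ia_i-Ib_{>i}\}.$$
Put $v_i^-=v_i-(v_i)_{>i}\in\mathcal V$. The function $Ia_i-Iv_i^-$ is supported in $J$, so
$$\omega(b)=R_i(b)\,\Psi'(b)[v_i^-]-\Psi'(b)[b_{>i}].$$
By (3), on the level set near $b^*$,
$$\omega(b)=R_i(b)\,\Psi'(b)[v_i^--\beta_i]-c_i.\tag{9}$$

Since $\mathcal K^*$ has codimension $k$, it contains a nonzero $\xi=\sum_{i=1}^{k+1}\xi_iv_i$. Fix $i$ with $\xi_i\ne0$. In the direction $\xi$, the functions $\Psi$, $\Psi'$ and $\omega$ are constant, whereas $R_i$ has derivative $-\xi_i$. Thus (9) forces $\Psi'(b)[v_i^--\beta_i]=0$ throughout the level set near $b^*$.

It follows that $\omega=-c_i$ there. This contradicts the rank $k+1$ of $(d\Gamma,d\omega_j)$ at $(b^*,\kappa^*)$. $\square$

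**Proof of Theorem 2.** (a) We first show that the $t_l$ do not depend on $\lambda$. As a functional of the perturbation $\dot S$ of the survival function, (7) reads
$$-\sum_l\Delta_l\,\dot S(t_l)/S(t_l).$$
Along a line as in (F1), these functionals annihilate a fixed subspace of codimension $k$, by (A.2). They therefore lie in a fixed finite-dimensional space. Evaluations at distinct positive times are linearly independent, so only finitely many values of the $t_l$ occur along the line. By continuity the $t_l$ are constant on it. Hence $dt_l\in\mathcal W$.

By Lemma 3, also $d\Delta_l\in\mathcal W$. For fixed $u$, the functional $v\mapsto d^2\psi(u,v)$ in (8) is thus given by an $L^1$ function. By symmetry it equals
$$v\mapsto\sum_l\big\{d\Delta_l(u)\,Iv(t_l)+\Delta_l\,dt_l(u)\,v(t_l)\big\}.$$
The point masses must vanish, so $dt_l(u)=0$ for all $u$. The $t_l$ are therefore constant.

Now fix $\lambda$ and take $u\in\mathcal K$. Along $S(1-\epsilon Iu)$, both $\psi$ and the $\Delta_l$ are constant. By (7),
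$$\sum_{l=1}^N\Delta_l\,\frac{Iu(t_l)}{1-\epsilon Iu(t_l)}=0\quad\text{for all small }\epsilon.\tag{10}$$

Put $\Delta_0=-\sum_{l\ge1}\Delta_l$. Partition $\{0,\dots,N\}$ by placing $i$ and $l$ in the same class when $Iu(t_i)=Iu(t_l)$ for every $u\in\mathcal K$. Choose $u\in\mathcal K$ that takes different values on different classes. The functions $(1-\epsilon c)^{-1}$ of $\epsilon$, for distinct $c$, are linearly independent. So (10) shows that the $\Delta_l$ sum to zero over each class not containing $0$. By the definition of $\Delta_0$, they also sum to zero over the remaining class.

The within-class differences $u\mapsto Iu(t_l)-Iu(t_i)$ vanish on $\mathcal K$, so they span a subspace of $\mathcal W$, of dimension at most $k$. By (7), $d\psi$ belongs to their span.

Thus, at every $\lambda$, $d\psi$ lies in one of finitely many fixed spaces, each spanned by at most $k$ such differences. Each of these conditions is closed in $\lambda$, so one of them holds on a nonempty convex open set. On that set $\psi$ is a function of at most $k$ of the linear functionals
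$$I\lambda(t_l)-I\lambda(t_i)=-\log\{S(t_l)/S(t_i)\}.$$

(b) We have $E\ell_C=\int_0^\tau S\bar G\,(\nu-\mu\log\nu)$, which is uniquely minimized at $\nu=\mu$. The expectation of the $j$th square in (2) is minimized exactly when
$$\gamma_j\,e^{-\int_{s_j}^{t_j}\nu}=P(T>t_j|T>s_j)=\frac{S(t_j)}{S(s_j)}\,e^{-\int_{s_j}^{t_j}\mu},$$
and its minimum does not depend on $\nu$. The unique joint minimizer is therefore $\nu=\mu$ and $\gamma_j=S(t_j)/S(s_j)$. These entries are regular and determine $\psi$. $\square$

**Proof of Corollary 1.** Suppose that a criterion of order $k$ exists. By Theorem 2(a), on some open set the mean depends on finitely many values of $S$. Hence $\int\phi D=0$ for every smooth perturbation $D$ of the density whose integrals up to those times vanish. So $\phi$ is almost everywhere a step function.

If its jumps are $d_j\ne0$ at $t_1,\dots,t_N$, then
$$\psi=\text{constant}+\sum_{j=1}^Nd_jS(t_j),$$
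and Theorem 2(b) gives a criterion of order $N$.

For the lower bound, form a graph whose vertices are $0$, the $t_j$ and the times occurring in the entries of Theorem 2(a). Give it one edge for each entry. Suppose that a component contains some $t_j$ but not $0$. Multiplying the values of $S$ on that component by a common factor near one preserves all the entries, and hence $\psi$. So $\sum d_jS(t_j)$, summed over the component, vanishes on an open set, which is impossible. All the $t_j$ are therefore connected to $0$, and $k\ge N$. $\square$

**Proof of Corollary 2.** The quantile $Q$ solves $I\lambda(Q)=\text{constant}$. It is regular, with gradient $-\mathbf 1_{[0,Q]}/\lambda(Q)$. If it were a function of finitely many life-table entries on an open set, the jump of this gradient could occur only at finitely many fixed times. Then $Q$ would be locally constant, although its gradient is not zero. Theorem 2(a) completes the proof. $\square$
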